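# Robust Separation in Output Feedback Control of Uncertain Lipschitz Systems: An Exact Worst-Case Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the classes of static uncertainties for which a separation principle holds. The systems are discrete-time, unconstrained and globally Lipschitz. They contain an unknown time-invariant map from a known class $\mathcal D$ with a common Lipschitz constant. Uniformly over $\mathcal D$, a given state feedback is exponentially input-to-state stabilizing and the system is exponentially incrementally detectable. We introduce the *residual radius* $\operatorname{rad}(\mathcal D)$, which depends on the class alone. If it is zero, a moving horizon estimator with bounded horizon makes every such loop exponentially input-to-state stable, without any excitation, smallness or coupling condition. If it is positive, some such system admits no uniformly exponentially stabilizing deterministic causal output feedback. The radius also gives the exact worst-case margin. For a Lipschitz observer-based loop with peak gain $\gamma$ from the model error to the argument of the model, $\gamma\operatorname{rad}(\mathcal D)<1$ is sufficient, while for $\gamma\operatorname{rad}(\mathcal D)>1$ there is always a counterexample. The radius vanishes for bounded sets of unknown gains and for some non-parametric classes. For scalar slope-restricted nonlinearities it lies between $1/4$ and $6/7$ of its small-gain value.

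## I. Introduction

Feedback laws are usually designed for the state and then run on an estimate of it. For a known nonlinear model, moving horizon estimation (MHE) provides robustly stable estimates under incremental input/output-to-state stability (i-IOSS) [1]. Closed-loop guarantees are available for MHE with predictive control [2] and for contracting observers with contracting feedback [3]. Without growth restrictions, global separation can fail even for a known model [4]. MHE with unknown parameters is studied in [5], [6], with error bounds that depend on excitation or on the parameter error.

Under model uncertainty, estimation and control interact. Linear $H_\infty$ theory expresses this by a coupling condition between two Riccati solutions [7]. Integral quadratic constraints (IQCs) are used in [8] for output feedback control of uncertain linear systems. For nonlinear systems and a predetermined controller, Guo and Streif [9] design an MHE that makes the loop input-to-state stable (ISS). Their hypothesis, robust detectability, is one dissipation inequality that couples the controller, the estimation error and the uncertainty. They also define a controller-independent notion, robust i-IOSS, but use it only when the uncertainty is known exactly. This leaves a basic question: *when do a robust state feedback and robust i-IOSS suffice by themselves, and how much coupling can be tolerated when they do not?*

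Adaptive control gives partial answers. Switching stabilizes compact families of linear plants [10], and certainty equivalence is the basis of nonlinear supervisory control [11]. Large parametric uncertainty is treated with state measurements in [12], [13]. For the particular plant $x^+=\Delta(x)+u+w$, there is a critical Lipschitz constant beyond which no feedback works [14], [15]. To our knowledge, no earlier result identifies the uncertainty classes that permit separation, or the margin of an arbitrary class.

*Contributions and outline:* We answer both parts of the question for globally Lipschitz systems with static uncertainty, under the uniform exponential assumptions of Section II. Section III defines the residual radius, and Section IV evaluates it for common classes. Section V gives two estimators. The first is an MHE that establishes separation when the radius is zero. The second adapts the model inside a given observer and works whenever $\gamma\operatorname{rad}(\mathcal D)<1$. Section VI proves that neither condition can be improved for any class, apart from the boundary case $\gamma\operatorname{rad}(\mathcal D)=1$. An example and conclusions follow in Sections VII and VIII.

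*Notation:* Norms are Euclidean. For a map $\Phi$, let $\|\Phi\|_R:=\sup_{\|v\|\le R}\|\Phi(v)\|$. Its *gain* is $\sup_{v\ne0}\|\Phi(v)\|/\|v\|$. For a sequence $a$ and the rate $\lambda\in(0,1)$ fixed below,
$$\langle a\rangle_k:=\max_{0\le i<k}\lambda^{k-1-i}\|a_i\|.$$
Empty maxima are zero. For a finite sequence, $\|\cdot\|_\infty$ is the largest norm of an entry. Constants $C,C_0,C_1,\dots$ depend neither on the unknown uncertainty nor on the trajectory.

## II. Problem Setup

We use the interconnection of [9], without constraints:
$$x_{k+1}=f(x_k,w_k,d_k,u_k),\quad y_k=h(x_k,w_k,d_k,u_k),\quad v_k=g(x_k,w_k),\tag{1}$$
$$d_k=\Delta(v_k),\qquad u_k=\kappa(\hat x_k).\tag{2}$$
Only $u$ and $y$ are measured, and no bound on the disturbance $w$ is known. The maps $f,h,g,\kappa$ are known and vanish at the origin. They are globally Lipschitz with a common constant $L\ge1$, with respect to the sum of the norms of their arguments. The unknown $\Delta$ belongs to a known nonempty class $\mathcal D$ of $\ell$-Lipschitz maps $\mathbb R^q\to\mathbb R^p$ with $\Delta(0)=0$.

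The goal is to compute $\hat x_k$ from $\hat x_0$ and past measurements so that, for some $C>0$ and $\mu\in(0,1)$,
$$\|x_k\|+\|\hat x_k\|\le C\Big(\mu^k(\|x_0\|+\|\hat x_0\|)+\max_{i<k}\mu^{k-1-i}\|w_i\|\Big)\tag{3}$$
for all $\Delta\in\mathcal D$, initial conditions, disturbances and times. We then call the loop *uniformly exponentially ISS*. The estimation error obeys the same bound.

A *model trajectory* is a solution of (1) with arbitrary $d$ and $u$. Its *mismatch* with respect to $\Delta$ is $e_k:=d_k-\Delta(v_k)$. The following assumptions involve constants $c\ge1$ and $\lambda\in(0,1)$. By time invariance, they can be applied from any initial time.

**Assumption S (Robust state feedback).** For every $\Delta\in\mathcal D$ and every model trajectory,
$$\|x_k\|\le c\big(\lambda^k\|x_0\|+\langle w\rangle_k+\langle e\rangle_k+\langle u-\kappa(x)\rangle_k\big).$$

**Assumption D (Robust i-IOSS).** For every $\Delta\in\mathcal D$ and every pair of model trajectories,
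$$\|x_k-\tilde x_k\|\le c\big(\lambda^k\|x_0-\tilde x_0\|+\langle w-\tilde w\rangle_k+\langle u-\tilde u\rangle_k+\langle y-\tilde y\rangle_k+\langle e\rangle_k+\langle\tilde e\rangle_k\big).$$

Both mismatches in Assumption D refer to the same $\Delta$. The assumption thus says that the state could be estimated if $\Delta$ were known. It requires no identifiability.

**Remark II.1.** It suffices to check Assumption D for $e=\tilde e=0$ and $u=\tilde u$. To see this, choose $T$ with $c\lambda^T\le1/2$. On any $T$ steps, replace both trajectories by mismatch-free ones with the same initial states and disturbances and with the input $u$. States and outputs then change by at most a constant times the largest of $\|e_i\|,\|\tilde e_i\|,\|u_i-\tilde u_i\|$. So the state difference is halved over $T$ steps, up to the input terms in Assumption D. Iterating gives the full estimate with larger $c$ and $\lambda$.

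Likewise, it suffices to check Assumption S for $e=0$ and $u=\kappa(x)$. In particular, a global robust i-IOSS certificate of [9] that is common to the class implies Assumption D.

To quantify the coupling between estimation and control, we also consider an observer
$$\hat x_{k+1}=f_o(\hat x_k,\hat d_k,y_k),\qquad \hat v_k=g_o(\hat x_k),\tag{4}$$
with globally Lipschitz $f_o,g_o$ vanishing at the origin. A designer who knew $\Delta$ would set $\hat d_k=\Delta(\hat v_k)$. Let $\hat e_k:=\hat d_k-\Delta(\hat v_k)$ and $\chi_k:=(x_k,\hat x_k)$.

**Assumption O (Coupling gain $\gamma>0$).** For every $\Delta\in\mathcal D$ and every solution of (1), (2), (4) with arbitrary $\hat d$,
$$\|\chi_k\|\le c\big(\lambda^k\|\chi_0\|+\langle w\rangle_k+\langle\hat e\rangle_k\big),\tag{5}$$
$$\|\hat v_k\|\le c\big(\lambda^k\|\chi_0\|+\langle w\rangle_k\big)+\gamma\max_{i<k}\|\hat e_i\|.\tag{6}$$

This assumption is needed only for the exact margin, not for the separation principle.

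## III. Residual Radius of an Uncertainty Class

A small-gain argument needs a nominal model that is close to every $\Delta\in\mathcal D$ at every signal amplitude. We require closeness only at some amplitudes, which may depend on $\Delta$.

**Definition III.1 (Residual radius).** A number $\rho>0$ is *attainable* if there are $M\ge1$ and a globally Lipschitz map $\Delta^*$ with $\Delta^*(0)=0$ such that the following holds. For every $\Delta\in\mathcal D$ and every $r>0$, some $R\in[r,Mr]$ satisfies
$$\|\Delta-\Delta^*\|_R\le\rho R.\tag{7}$$
Any $R$ satisfying (7) is a *barrier* of $\Delta$. The *residual radius* $\operatorname{rad}(\mathcal D)$ is the infimum of the attainable numbers.

The map $\Delta^*$ need not belong to $\mathcal D$. Taking $\Delta^*=0$ shows $\operatorname{rad}(\mathcal D)\le\ell$. With $M=1$, condition (7) says that $\Delta-\Delta^*$ has gain at most $\rho$, as in the small-gain theorem.

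A barrier will keep signals from growing past it. Below a barrier, only finitely many models have to be distinguished.

**Lemma III.2.** *For all $B,\varepsilon>0$ there is $m\in\mathbb N$ such that, for every $r>0$, the class $\mathcal D$ can be partitioned into at most $m$ cells with $\|\Delta-\Delta'\|_{Br}\le\varepsilon r$ for $\Delta,\Delta'$ in the same cell.*

*Proof.* The maps $v\mapsto\Delta(rv)/r$ are $\ell$-Lipschitz and vanish at zero. By the Arzelà–Ascoli theorem, the set of all maps with these two properties is totally bounded in $\|\cdot\|_B$. ∎

**Remark III.3.** Gain conditions that hold only on certain amplitude ranges occur in the analysis of interconnections [16]. Scattered regions of moderate growth are exploited for parametric adaptive control in [17]. In Definition III.1, such ranges are created by the choice of $\Delta^*$, and the estimator does not know which of them apply.

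## IV. Evaluation of the Residual Radius

### A. Slope-Restricted Nonlinearity

**Proposition IV.1.** *Let $\mathcal D$ consist of all scalar maps with $\Delta(0)=0$ and difference quotients in $[\alpha,\beta]$, where $\alpha<\beta$. Then*
$$\frac14\cdot\frac{\beta-\alpha}2\le\operatorname{rad}(\mathcal D)\le\frac67\cdot\frac{\beta-\alpha}2.$$

*Proof.* After subtracting a linear map and rescaling, we may take $[\alpha,\beta]=[-1,1]$.

For the lower bound, fix any $\Delta^*$. Let $\Delta$ vanish for $v\le0$ and have slope $1$ or $-1$ on each of $[0,1],[1,2],[2,4],\dots$. Choosing the signs successively, we can ensure $|\Delta(2^i)-\Delta^*(2^i)|\ge2^{i-1}$ for all $i\ge0$. Then $\|\Delta-\Delta^*\|_R>R/4$ for every $R\ge1$.

For the upper bound, let $R_i=(4/3)^i$, $i\in\mathbb Z$, and let $(\sigma_i^+,\sigma_i^-)$ cycle through the four pairs of signs. Set $\Delta^*(\pm R_i)=\sigma_i^\pm R_i/7$ and interpolate linearly. Then $\Delta^*$ is $1$-Lipschitz and $|\Delta^*(v)|\le|v|/7$.

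Fix $\Delta\in\mathcal D$, and call a sign $\sigma$ *good* at $R$ if $\sigma\Delta(R)\ge-3R/7$. Suppose $\sigma=\sigma_i^+$ is good at $R=R_i$. For $0\le v\le R$,
$$\sigma(\Delta-\Delta^*)(v)\le v-\sigma\Delta^*(v)\le R-\sigma\Delta^*(R)=\tfrac67R,$$
$$\sigma(\Delta-\Delta^*)(v)\ge\max\{-v,\,-\tfrac37R-(R-v)\}-\tfrac17R\ge-\tfrac67R.$$

If one sign fails to be good at $R$ and the other fails at $R'$, then $|R-R'|>\frac37(R+R')$. So the larger of $R,R'$ exceeds $5/2$ times the smaller. Since $(4/3)^3<5/2$, for any four consecutive nodes one sign is good at all of them. The same holds on the negative half-line. One of the four nodes carries this pair of signs and is a barrier with $\rho=6/7$. ∎

### B. Parametric Uncertainty

**Proposition IV.2.** *If $\mathcal D$ is totally bounded in the gain norm, then $\operatorname{rad}(\mathcal D)=0$.*

*Proof.* Take an $\varepsilon$-net $\Delta_0,\dots,\Delta_{m-1}\in\mathcal D$ and $b\ge\max\{2,2\ell/\varepsilon\}$. On each shell $b^{2i}\le\|v\|\le b^{2i+1}$, $i\in\mathbb Z$, put $\Delta^*=\Delta_{i\bmod m}$. Between these shells, use the convex combination of the two adjacent models with weights affine in $\|v\|$. The weights have slope $O(1/\|v\|)$, so $\Delta^*$ is globally Lipschitz. Also $\|\Delta^*(v)\|\le\ell\|v\|$.

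Suppose $\Delta$ is $\varepsilon$-close to $\Delta_j$, and let $R=b^{2i+1}$ with $i\equiv j \pmod m$. The error $\Delta-\Delta^*$ is at most $\varepsilon R$ on the $i$th shell, and at most $2\ell R/b\le\varepsilon R$ for smaller $\|v\|$. Hence $\varepsilon$ is attainable with $M=b^{2m}$. ∎

This covers every bounded set of matrices, and every family $\Delta_\theta$ that is continuous in the gain norm on a compact parameter set. It also covers the non-parametric class of $\ell$-Lipschitz maps with $\|\Delta(v)\|\le b_0$ and a $b_1$-Lipschitz Jacobian. Such maps are uniformly close, relative to $\|v\|$, to a linear map for small $v$ and to zero for large $v$. The Arzelà–Ascoli theorem applies in between.

**Remark IV.3.** Total boundedness is not necessary. Consider all $1$-Lipschitz scalar maps that vanish on $2^i\le|v|\le2^{i+1}$ whenever $i\in\mathbb Z$ is not squarefree. These maps can be chosen independently on a positive fraction of all octaves. By the Chinese remainder theorem, runs of $G$ non-squarefree integers recur periodically for every $G$. At the upper end $R$ of such a run, $\|\Delta\|_R\le2^{-G}R$. The residual radius is therefore zero.

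### C. Convex Jacobian Bounds

**Proposition IV.4.** *Let $\mathbb K\subset\mathbb R^{p\times q}$ be nonempty, compact and convex. Let $\mathcal D$ consist of all Lipschitz maps with $\Delta(0)=0$ and Jacobian in $\mathbb K$ almost everywhere. The following are equivalent:*

1. *$\operatorname{rad}(\mathcal D)=0$.*
2. *No two elements of $\mathbb K$ differ by a matrix of rank one.*
3. *Every element of $\mathcal D$ is linear.*

*Proof.* (1 ⇒ 2) Suppose $K_0\pm ab^\top\in\mathbb K$ with $a\neq0$ and $\|b\|=1$. Then $\mathcal D$ contains $K_0v+a\varphi(b^\top v)$ for every $1$-Lipschitz $\varphi$ with $\varphi(0)=0$. Restrict to the line spanned by $b$ and project onto $a$. Proposition IV.1 gives $\operatorname{rad}(\mathcal D)\ge\|a\|/4$.

(2 ⇒ 3) This is a classical rigidity argument, cf. [18]. By convexity, the span of $\mathbb K-\mathbb K$ contains no matrix of rank one. Let $\Pi$ project onto its orthogonal complement. Fix $K_0\in\mathbb K$ and put $\Phi(v)=\Delta(v)-K_0v$. Then $\Pi D\Phi=0$, so the distributional Fourier transform satisfies $\Pi(\widehat\Phi(\omega)\omega^\top)=0$. The map $a\mapsto\Pi(a\omega^\top)$ is injective for $\omega\ne0$, so $\widehat\Phi$ is supported at zero. Thus $\Phi$ is a Lipschitz polynomial vanishing at zero, and hence linear.

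(3 ⇒ 1) follows from Proposition IV.2. ∎

## V. MHE-Based Robust Stabilization

Both estimators track the signal amplitude with a monitor
$$s_{k+1}=\max\{\lambda s_k,o_k\},\qquad s_0=\|\hat x_0\|,\tag{8}$$
where $o_k\ge0$ is a measured quantity specified later. This is a norm estimator in the sense of [19], used like the zoom variable in [20].

Time is divided into *epochs*, the first of which starts at $0$. An epoch starting at $t$ has *level* $r:=s_t$. It ends, and the next begins, at the first $t'>t$ with $s_{t'}\le r/2$ or $t'=t+N$. Only data from the current epoch are fitted, so the horizon is at most $N$.

**Lemma V.1.** *Suppose there are $C_1,\varepsilon>0$ such that, along all closed-loop trajectories, a signal $\zeta$ satisfies:*

*(i) $\|\zeta_k\|\le s_k+E_k$, where $E_k:=c(\lambda^k\|\zeta_0\|+\langle w\rangle_k)$;*

*(ii) $s_{k+1}\le C_1(s_k+\|\zeta_k\|+\|w_k\|)$;*

*(iii) every epoch with $r>0$, $\|\zeta_t\|\le2r$ and $\|w_i\|\le\varepsilon r$ for $t\le i<t'$ ends with $s_{t'}\le r/2$.*

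*Then there are $C>0$ and $\mu\in(0,1)$ with $s_k+\|\zeta_k\|\le CW_k$ for all $k$, where*
$$W_k:=\max\Big\{\mu^k(\|\zeta_0\|+s_0),\ \max_{i<k}\mu^{k-1-i}\|w_i\|\Big\}.$$

*Proof.* Choose $\mu\in[\lambda,1)$ with $\mu^N>1/2$. Then $W_{k+1}\ge\mu W_k$, $E_k\le2cW_k$ and $\|w_k\|\le W_{k+1}$. Iterating (i) and (ii) at most $N$ times gives
$$s_k\le C(s_t+W_k),\qquad t\le k\le t'.\tag{9}$$

If the hypotheses of (iii) fail, then $s_t\le E_t$, or $s_t\le\|w_i\|/\varepsilon$ for some $t\le i<t'$. In both cases $s_t\le CW_{t'}$. By (9) and (iii), every epoch therefore satisfies
$$s_{t'}\le s_t/2+CW_{t'}.$$
Since $W_t\le\mu^{-N}W_{t'}$ and $\mu^{-N}/2<1$, induction gives $s_t\le C'W_t$ at the start of every epoch. Now apply (9) and (i). ∎

### A. Separation without a Coupling Condition

Suppose $\rho:=1/(4L^2c^2)$ is attainable with $\Delta^*$ and $M$, and set $A:=24L^2c^2$. The parameters $\varepsilon\in(0,1]$ and $N$ are fixed in the proof below.

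In an epoch with start $t$ and level $r>0$, apply Lemma III.2 with $B=MA$. Pick one model $\Delta_j$ from each cell, together with a barrier $R_j\in[Ar,MAr]$ of $\Delta_j$. Number the models so that $R_1\le R_2\le\cdots$. At time $k$, solve
$$\begin{aligned}
\min_{j,\ \hat x_{\cdot|k},\ \hat w_{\cdot|k},\ \hat d_{\cdot|k}}\quad&j\\
\text{s.t.}\quad&\hat x_{i+1|k}=f(\hat x_{i|k},\hat w_{i|k},\hat d_{i|k},u_i),\qquad \|\hat x_{t|k}\|\le2r,\\
&y_i=h(\hat x_{i|k},\hat w_{i|k},\hat d_{i|k},u_i),\qquad \|\hat w_{i|k}\|\le\varepsilon r,\\
&\hat v_{i|k}=g(\hat x_{i|k},\hat w_{i|k}),\qquad \|\hat v_{i|k}\|\le R_j,\\
&\|\hat d_{i|k}-\Delta_j(\hat v_{i|k})\|\le\varepsilon r,\qquad t\le i<k.
\end{aligned}\tag{10}$$

Set $\hat x_k:=\hat x_{k|k}$ for any minimizer; at $k=0$, use the initial guess. Ties may be broken by a usual least-squares cost. If $r=0$ or (10) is infeasible, set $\hat x_k:=0$. In (8), use $o_k:=2c\max\{\|u_k\|,\|y_k\|\}$.

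Thus, among the models that explain the data, the MHE selects the one with the lowest barrier.

**Theorem V.2.** *Let Assumptions S and D hold, and let $\operatorname{rad}(\mathcal D)<1/(4L^2c^2)$, which is automatic if $\operatorname{rad}(\mathcal D)=0$. Then there are $\varepsilon$ and $N$ for which the loop (1), (2), (10) is uniformly exponentially ISS.*

*Proof.* We apply Lemma V.1 with $\zeta=x$. Comparing the true trajectory with the zero trajectory in Assumption D gives (i). The same comparison for a minimizer of (10), using $\Delta_j$, gives
$$\|\hat x_k\|\le4cr+s_k\le(8c+1)s_k,\tag{11}$$
because $r\le2s_k$ within an epoch. This implies (ii), and it turns the conclusion of Lemma V.1 into (3).

For (iii), shift the start of the epoch to $0$. We may suppose that the epoch lasts $N$ steps. It suffices to find $k\le N$ with $s_k\le r/2$.

*Step 1: The barrier is not crossed.* Let $\Delta_{j^*}$ represent the cell of the true $\Delta$, and put $R:=R_{j^*}$. We show by induction that $\|v_k\|\le R$ for $k<N$.

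Suppose this holds before time $k$. At every time $i\le k$, the true trajectory is then feasible in (10) with index $j^*$. The optimal index therefore satisfies $j_i\le j^*$, so $R_{j_i}\le R$. Pass from $\Delta_{j_i}$ through $\Delta^*$ and $\Delta_{j^*}$ to $\Delta$. This bounds the mismatch of the minimizer with respect to the true $\Delta$ by
$$\varepsilon r+\rho R_{j_i}+\rho R+\varepsilon r\le2r+2\rho R.$$
Assumptions D and S now give
$$\|x_i-\hat x_i\|\le c(8r+2\rho R)\quad(i\le k),\qquad \|x_k\|\le c\big(3r+Lc(8r+2\rho R)\big).$$
Hence
$$\|v_k\|\le L(\|x_k\|+r)\le12L^2c^2r+2L^2c^2\rho R=\tfrac12Ar+\tfrac12R\le R.$$
This closes the induction. It also shows that $\|x_k\|,\|\hat x_k\|,s_k\le C_2r$ for $k<N$, with $C_2$ independent of $\varepsilon$ and $N$.

*Step 2: The monitor decreases.* Let $\tau\in\mathbb N$ and $N:=m\tau+1$, with $m$ from Lemma III.2. Truncation preserves feasibility in (10), so $j_k$ is nondecreasing. It is therefore equal to a constant $j$ on some interval $[t_1,t_2]\subseteq[0,m\tau]$ with $t_2=t_1+\tau$.

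Let $\tilde x$ be the trajectory selected at $t_2$. For $i\in[t_1,t_2]$, compare it with the trajectory selected at $i$. Assumption D for $\Delta_j$ yields
$$\|\hat x_i-\tilde x_i\|\le4c(\lambda^i+\varepsilon)r.$$
In particular, $\|\tilde x_{t_1}\|\le(C_2+8c)r$. Apply Assumption S for $\Delta_j$ to $\tilde x$ from time $t_1$, using $u_i=\kappa(\hat x_i)$. This gives
$$\|\tilde x_i\|\le C_3(\lambda^{i-t_1}+\varepsilon)r.$$

Since $\tilde x$ reproduces the measured output, $o_i\le C_4(\lambda^{i-t_1}+\varepsilon)r$ for $t_1\le i<t_2$. Consequently,
$$s_{t_2}\le\max\{C_2\lambda^\tau,\ C_4(\lambda^{\tau-1}+\varepsilon)\}\,r.$$
The constants do not depend on $\tau$, $\varepsilon$ or $m$. Choose $\tau$ large and $\varepsilon$ small so that $s_{t_2}\le r/2$. These choices determine $m$ and $N$, independently of $r$. ∎

**Remark V.3.** Monotone switching through a list of models goes back to [10]. Step 2 is a version of the principle in [11] that a model which explains the data is good enough for control. The new ingredient is the ordering by barriers. It prevents wrong models from driving the state to amplitudes at which the finite list is no longer adequate.

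**Remark V.4 (Dynamic uncertainties).** The proof uses the finite dimension of $x$ and $v$ only through Lemma III.2. For classes that are totally bounded in the gain norm, that lemma and Proposition IV.2 hold in any normed space.

Consider, for instance, $d_k=\sum_{j\ge0}H_jv_{k-j}$ with $\|H_j\|\le b\nu^j$ and $\nu<1$. Append the history of $v$ to the state, with norm $\sup_j\bar\nu^j\|v_{k-j}\|$ for some $\bar\nu\in(\nu,1)$. These operators then form a totally bounded class of static maps. Theorem V.2 thus applies for every $b$, provided the augmented system satisfies Assumptions S and D.

### B. Stabilization up to the Exact Margin

A wrong model in (10) can be $2\rho R$ away from the true one, although $\Delta^*$ is only $\rho R$ away. To avoid losing this factor, the next estimator moves from $\Delta^*$ towards a fitted model only until the predictions of the remaining models begin to disagree.

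Let $\rho$ be attainable with $\Delta^*$ and $M$, and suppose $\gamma\rho<1$. Enlarge $\ell\ge1$ so that $\Delta^*$ is also $\ell$-Lipschitz. Put
$$\eta:=\frac{1-\gamma\rho}4,\qquad A:=\frac{3c}\eta,\qquad C_0:=c(3+2\ell),\qquad\delta:=\frac1{16c\ell}.$$
Choose positive integers $\tau_0,\tau_1$ with
$$cC_0\lambda^{\tau_0}\le\eta,\qquad 2c^2\ell C_0MA\lambda^{\tau_1-1}\le\tfrac14,\tag{12}$$
and let $\tau:=\tau_0+\tau_1$. The parameters $\tau_2\ge\tau_0$, $\varepsilon\in(0,1]$ and $m$ are fixed in the proof. Set $N:=\tau_2+m\tau$ and $o_k:=2c\ell\|\hat v_k\|$.

Consider an epoch of level $r>0$, with its start shifted to $0$. For each $\Delta\in\mathcal D$, fix a barrier $R(\Delta)\in[Ar,MAr]$. A *candidate* $\mathfrak a$ at time $t$ consists of a map $\Delta_{\mathfrak a}\in\mathcal D$ and a mismatch-free model trajectory on $[0,t]$. This trajectory must reproduce the recorded $u_i,y_i$ for $i<t$ and satisfy
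$$\|(x_0^{\mathfrak a},\hat x_0)\|\le2r,\qquad\|w_i^{\mathfrak a}\|\le\varepsilon r.$$
Together with the recorded $\hat x$ and $\hat d$, each candidate solves (1), (2), (4).

For the first $\tau_2$ steps, use $\hat d_k=\Delta^*(\hat v_k)$. Then proceed in rounds of length $\tau$. At the start $t$ of a round:

1. Choose a *target* candidate $\circ$ with $R(\Delta_\circ)\le R(\Delta_{\mathfrak a})+r$ for all candidates $\mathfrak a$.

2. For $\sigma\in[0,1]$, consider the law
$$\hat d_k=\begin{cases}(1-\sigma)\Delta^*(\hat v_k)+\sigma\Delta_\circ(\hat v_k),&t\le k<t+\tau_1,\\ \Delta^*(\hat v_k),&t+\tau_1\le k<t+\tau.\end{cases}\tag{13}$$
Let $p_{\mathfrak a}(\sigma)$ be the sequence $(\hat v_t,\dots,\hat v_{t+\tau})$ predicted by continuing $\mathfrak a$ in closed loop under (13) with $w=0$. Define
$$\Omega(\sigma):=\sup_{\mathfrak a}\|p_{\mathfrak a}(\sigma)-p_\circ(\sigma)\|_\infty.$$

3. Apply (13) with the smallest $\sigma=\sigma_t$ for which $\Omega(\sigma)\ge\delta r$. If there is none, take $\sigma_t=1$.

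The candidate states are bounded, so the maps $p_{\mathfrak a}$ have a common Lipschitz constant in $\sigma$. Hence $\Omega$ is continuous and $\sigma_t$ is well defined. If $r=0$ or no candidate exists, use $\Delta^*$ until the epoch ends.

**Theorem V.5.** *Let Assumptions D and O hold with $\gamma\operatorname{rad}(\mathcal D)<1$. Then there are $\tau_2,\varepsilon,m$ for which the loop (1), (2), (4) with the above choice of $\hat d$ is uniformly exponentially ISS.*

*Proof.* We apply Lemma V.1 with $\zeta=\chi$. At all times $\|\hat d_k\|\le\ell\|\hat v_k\|$, so $\|\hat e_k\|\le2\ell\|\hat v_k\|$. Thus (5) gives (i), and the Lipschitz continuity of $g_o$ gives (ii). For (iii), we may again suppose that the epoch lasts $N$ steps. Under the hypotheses of (iii), the true trajectory is a candidate throughout.

*Step 1: A barrier estimate.* Consider any solution of (1), (2), (4) with uncertainty $\Delta'\in\mathcal D$ such that $\|\chi_0\|\le2r$, $\|w_i\|\le r$ and $\|\hat d_i\|\le\ell\|\hat v_i\|$. Write $R=R(\Delta')$, and suppose $\|\hat v_i\|\le R$ for $i<k$. By (5),
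$$\|\chi_i\|\le c(3r+2\ell R)\le C_0R,\qquad i\le k.\tag{14}$$

Suppose also that $\hat d_i$ lies on the segment between $\Delta^*(\hat v_i)$ and $\Delta'(\hat v_i)$ for $k_0\le i<k$, where $k_0:=\max\{0,k-\tau_0\}$. Then $\|\hat e_i\|\le\rho R$ at these times. Applying (6) from time $k_0$ gives
$$\|\hat v_k\|\le cC_0\lambda^{\tau_0}R+3cr+\gamma\rho R\le(1-2\eta)R.\tag{15}$$

We will show that the following holds at the start $t$ of every round:
$$\|\hat v_i\|\le R(\Delta_{\mathfrak a})\quad\text{for all }i\le t\text{ and all candidates }\mathfrak a\text{ at time }t.\tag{16}$$
For $t=\tau_2$, this follows from (15) by induction. Note that every round is preceded by at least $\tau_0$ steps in which $\Delta^*$ is used.

*Step 2: Accuracy of the predictions.* Assume (16). By (14), all candidates satisfy $\|\chi_i\|\le C_0MAr$ for $i\le t$. By Lipschitz continuity, their values of $v$ lie in a ball of radius $Br$. We choose $B$ so that this remains true when they are continued under (13) with $\|w_i\|\le r$. This $B$ depends on $\tau$, but not on $r,\tau_2,\varepsilon$ or $m$. Take the cells of Lemma III.2 for $B$ and $\varepsilon$.

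Let $p$ be the sequence $(\hat v_t,\dots,\hat v_{t+\tau})$ actually recorded. Let $\mathfrak a$ be a candidate at time $t$ and $\mathfrak b$ a candidate at time $t+\tau$, with $\Delta_{\mathfrak a},\Delta_{\mathfrak b}$ in the same cell. Assumption D for $\Delta_{\mathfrak a}$ gives
$$\|x_t^{\mathfrak a}-x_t^{\mathfrak b}\|\le c(4\lambda^{\tau_2}+3\varepsilon)r.$$

During the round, $\mathfrak b$ generates $p$. It follows the same law (13) as the prediction of $\mathfrak a$, from the same observer state. Their disturbances and uncertainties differ by at most $\varepsilon r$. Lipschitz continuity over $\tau$ steps yields
$$\|p-p_{\mathfrak a}(\sigma_t)\|_\infty\le C_5(\lambda^{\tau_2}+\varepsilon)r,$$
with $C_5$ independent of $r,\sigma_t,\tau_2,\varepsilon$ and $m$. Fix $\tau_2$ and $\varepsilon$ so that
$$\|p-p_{\mathfrak a}(\sigma_t)\|_\infty\le\delta r/3\tag{17}$$
for all such pairs. Lemma III.2 then determines $m$.

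*Step 3: Property (16) is preserved.* Let $\mathfrak b$ be a candidate at time $t+\tau$. Its restriction is a candidate at time $t$. If $\sigma_t=0$, repeated use of (15) gives $\|\hat v_k\|\le R(\Delta_{\mathfrak b})$ throughout the round.

If $\sigma_t>0$, continuity and the choice of $\sigma_t$ imply $\Omega(\sigma_t)\le\delta r$. Applying (17) to $\mathfrak b$ and its restriction gives
$$\|p-p_\circ(\sigma_t)\|_\infty\le\tfrac43\delta r\le r.\tag{18}$$
Along the prediction of the target, (13) stays on the segment between $\Delta^*$ and $\Delta_\circ$. Hence (15) applies inductively to that prediction. For $t<k\le t+\tau$, the recorded values therefore satisfy
$$\|\hat v_k\|\le(1-2\eta)R(\Delta_\circ)+r\le(1-2\eta)R(\Delta_{\mathfrak b})+2r\le R(\Delta_{\mathfrak b}),$$
where the last step uses $\eta A\ge1$. This proves (16) at time $t+\tau$.

*Step 4: Each round eliminates a cell or reduces the monitor.* Suppose $\Omega(\sigma_t)\ge\delta r$. Then some prediction is more than $2\delta r/3$ away from that of the target. So $p$ is more than $\delta r/3$ away from one of these two predictions. By (17), the corresponding cell contains no candidate at time $t+\tau$.

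A cell never regains a candidate, and the true cell is never eliminated. This case therefore occurs in at most $m-1$ of the $m$ rounds.

In a remaining round, $\sigma_t=1$ and (18) holds. For the first $\tau_1$ steps, the prediction of the target has $\hat e=0$ and $w=0$. By (6), (14) and (18),
$$\|\hat v_k\|\le\big(cC_0MA\lambda^{k-t}+\tfrac43\delta\big)r,\qquad t\le k<t+\tau_1.$$
Moreover, (16) gives $s_t\le2c\ell MAr$. Using (8) and (12), we conclude that $s_{t+\tau_1}\le(\frac14+\frac16)r<r/2$. This proves (iii). ∎

**Remark V.6.** The proof does not require $\hat x$ and $x$ to have the same dimension. So (4) may be any Lipschitz dynamic controller that uses $\Delta$ through the evaluations $\hat d_k$.

## VI. Necessity

We now construct a plant whose output keeps growing for as long as the controller mispredicts $\Delta$. During this growth, the output is the same for all uncertainties. The inputs of a successful controller therefore define one fixed guess for $\Delta$, and this guess serves as $\Delta^*$ in Definition III.1. Forcing the state to unexplored amplitudes is also the mechanism behind the impossibility result in [14].

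**Theorem VI.1.** *Let $\gamma\operatorname{rad}(\mathcal D)>1$. There are a disturbance-free system (1) of order $p+3$, a linear $\kappa$ and an observer (4) that satisfy Assumptions S, D and O with gain $\gamma$, and for which the following hold.*

*(a) No deterministic causal controller $u_k=\pi_k(x_0,y_0,\dots,y_k)$ achieves $\|x_k\|\le C\|x_0\|$ with one constant $C$ for all $k$, $x_0$ and $\Delta\in\mathcal D$.*

*(b) Suppose also that $\mathcal D$ is closed under pointwise limits and under the dilations $\Delta\mapsto\Delta(b\,\cdot)/b$, $b>0$. Then every such controller has an exponentially diverging trajectory for some $\Delta\in\mathcal D$.*

*Proof.* Choose $\eta\in(0,1/4)$ so small that
$$\bar\rho:=\frac1{1-3\eta}\Big(\frac{(1+\eta)^4}{\gamma(1-\eta)}+\eta+3\eta\ell\Big)<\operatorname{rad}(\mathcal D).\tag{19}$$

*Step 1: The system.* Let $\omega_0,\dots,\omega_{P-1}$ be an $\eta$-net of unit vectors for the unit sphere of $\mathbb R^q$, extended periodically. Put
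$$a:=(1+\eta)^{1/P},\qquad z_j:=a^j\omega_j\quad(j\in\mathbb Z).$$
Every $v\ne0$ satisfies $\|v-z_j\|\le2\eta a^j$ for some $j$. Indeed, choose $j$ with $\omega_j$ within $\eta$ of $v/\|v\|$ and $a^j\le\|v\|<a^{j+P}$.

Define $\Gamma:[0,\infty)\to\mathbb R^q$ by $\Gamma(0)=0$, $\Gamma(a^j)=z_j$ and linear interpolation. It is Lipschitz with constant $(a+1)/(a-1)$, and $\|\Gamma(s)\|\le s$. Choose $J\in\mathbb N$ with $2\ell a^{-J}\le\eta$, and then $\lambda\in(0,1)$ with $\lambda^J\ge1-\eta$.

With $x_1,x_2,x_4\in\mathbb R$ and $x_3,u\in\mathbb R^p$, consider
$$\begin{aligned}
x_1^+&=\min\{a|x_1|,|x_4|\},&\qquad x_2^+&=x_1,\\
x_3^+&=d,&x_4^+&=\max\{\lambda|x_4|,\gamma\|x_3-u\|\},\\
y&=x_1,&v&=\Gamma(|x_2|).
\end{aligned}\tag{20}$$
Let $\kappa(x)=x_3$, and take the observer
$$\hat x^+=\big(\min\{a|y|,|\hat x_4|\},\ y,\ \hat d,\ \lambda|\hat x_4|\big),\qquad\hat v=\Gamma(|\hat x_2|).$$

*Step 2: The assumptions.* From (20),
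$$|x_{4,k}|=\max\{\lambda^k|x_{4,0}|,\ \gamma\langle u-\kappa(x)\rangle_k\}.\tag{21}$$
Together with $|x_1^+|\le|x_4|$, $x_2^+=x_1$ and $\|x_3^+\|\le\ell|x_2|+\|e\|$, this proves Assumption S.

For Assumption D, write $\partial$ for the difference between two model trajectories. Then
$$\begin{aligned}
|\partial x_2^+|&=|\partial y|,\\
\|\partial x_3^+\|&\le\ell\tfrac{a+1}{a-1}|\partial x_2|+\|e\|+\|\tilde e\|,\\
|\partial x_4^+|&\le\max\{\lambda|\partial x_4|,\ \gamma(\|\partial x_3\|+\|\partial u\|)\},\\
|\partial x_1^+|&\le\max\{a|\partial y|,|\partial x_4|\}.
\end{aligned}$$
This cascade gives Assumption D.

In the observer loop, $\hat v_k=v_k$ for $k\ge1$. Hence $u_k-x_{3,k}=\hat e_{k-1}$ for $k\ge2$. For $k=0,1$, there are additional terms bounded by a multiple of $\|\chi_0\|$. By (21),
$$|x_{4,k}|\le C\lambda^k\|\chi_0\|+\gamma\langle\hat e\rangle_k.$$
Since $\|\hat v_k\|\le|x_{1,k-1}|\le|x_{4,k-2}|$ for $k\ge2$, inequality (6) holds with gain $\gamma$. The other components of $\chi$ are bounded through delayed values of $x_4$ and $\hat e$ and decaying initial terms. This gives (5).

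*Step 3: A successful controller stops the growth uniformly.* Let $F:=a(a/\lambda)^{J+3}$ and $x^{(n)}:=a^n(1,0,0,F)$ for $n\in\mathbb Z$. For a trajectory starting at $x^{(n)}$, define its *stopping time* as the first $k$ with $x_{4,k}<a^{n+k+1}$. Up to and including this time, $y_i=a^{n+i}$. By (21) and the choice of $F$, the stopping time exceeds $J+3$.

We claim that failure of (a) or (b) implies the following.

**(P)** There is $K\in\mathbb N$ such that, for every $n\in K\mathbb Z$, one input sequence $u^n$ applied from $x^{(n)}$ gives a stopping time less than $K$ for all $\Delta\in\mathcal D$.

Suppose a controller achieves the bound in (a). Let $u^n$ be its response to $x^{(n)}$ and the outputs $y_i=a^{n+i}$. Up to the stopping time, the closed loop coincides with the open loop driven by $u^n$. So (P) holds for any $K$ with $a^K>C(1+F)$.

Suppose instead that the hypotheses of (b) hold and a controller has no exponentially diverging trajectory. Define $u^0$ as before. Every $\Delta$ then has a finite stopping time. The class is compact under locally uniform convergence, and the set of $\Delta$ with stopping time less than $K$ is open. Hence one $K$ works for all $\Delta$, and we may take it to be a multiple of $P$. For $n\in P\mathbb Z$ we have $\Gamma(a^ns)=a^n\Gamma(s)$. Dilation invariance thus gives (P) with $u^n:=a^nu^0$.

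*Step 4: Property (P) makes $\bar\rho$ attainable.* For $n\in K\mathbb Z$ and $n\le j<n+K$, let $G_j$ be the projection of $u^n_{j-n+2}$ onto the ball of radius $\ell a^j$ about zero. This ball contains $\Delta(z_j)$, so projecting does not increase the distance to $\Delta(z_j)$. Define $\Delta^*(0):=0$ and, for $v\ne0$,
$$\psi_j(v):=\max\{0,\,3\eta-a^{-j}\|v-z_j\|\},\qquad\Delta^*(v):=\frac{\sum_j\psi_j(v)G_j}{\sum_j\psi_j(v)}.$$

The denominator is at least $\eta$. If $\psi_j(v)>0$, then $(1-3\eta)a^j<\|v\|<(1+3\eta)a^j$, so the number of nonzero terms is uniformly bounded. Also, $\psi_j$ is $a^{-j}$-Lipschitz and $\|G_j\|\le\ell a^j$. It follows that $\Delta^*$ is globally Lipschitz.

Fix $\Delta\in\mathcal D$ and $n\in K\mathbb Z$. Let $k$ be the stopping time, and put $n':=n+k-3$. Then $n+J\le n'<n+K$. For $2\le i\le k$, we have $x_{3,i}=\Delta(z_{n+i-2})$. Since $x_{4,k}<a^{n'+4}$, equation (21) gives
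$$\|\Delta(z_j)-G_j\|\le\frac{a^{n'+4}}{\gamma\lambda^{n'-j}}\le\frac{(1+\eta)^4}{\gamma(1-\eta)}\,a^{n'},\qquad n'-J\le j\le n'.$$
For $j<n'-J$, the same difference is at most $2\ell a^j\le\eta a^{n'}$.

Put $R:=(1-3\eta)a^{n'}$. If $\|v\|\le R$ and $\psi_j(v)>0$, then $j\le n'$ and $\|\Delta(v)-\Delta(z_j)\|\le3\eta\ell a^{n'}$. Taking the convex combination that defines $\Delta^*$ yields
$$\|\Delta-\Delta^*\|_R\le\bar\rho R.$$

Each $n\in K\mathbb Z$ provides such a barrier, so every interval $[r,a^{2K}r]$ contains one. Thus $\bar\rho$ is attainable, contradicting (19). ∎

Combining Theorems V.2, V.5 and VI.1 answers the question of Section I.

**Corollary VI.2 (Robust separation principle).** *Let $\mathcal D$ be a nonempty class of $\ell$-Lipschitz maps $\mathbb R^q\to\mathbb R^p$ vanishing at zero.*

*(a) Every system (1), (2) satisfying Assumptions S and D admits a deterministic causal estimator achieving (3) if and only if $\operatorname{rad}(\mathcal D)=0$. In that case, the MHE (10) is such an estimator.*

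*(b) The supremum of all $\gamma$ for which every system satisfying Assumptions S, D and O with gain $\gamma$ admits such an estimator equals $1/\operatorname{rad}(\mathcal D)$, where $1/0:=\infty$.*

**Remark VI.3.** The two uncertainty types treated in [9] fall on opposite sides. For constant parameters, no coupling condition is needed, however large the parameter interval is. For the full slope-restricted class, some coupling condition is unavoidable, and Theorem VI.1(b) shows that even boundedness can be lost without one. For classes given by convex Jacobian bounds, Proposition IV.4 shows that separation holds exactly when the class consists of linear maps.

## VII. Example

Consider
$$x_1^+=x_3+u,\qquad x_2^+=x_1,\qquad x_3^+=d,\qquad y=x_1+w,\qquad v=x_2,$$
with $\kappa(x)=-x_3$. The cascade arguments used for (20) show that Assumptions S and D hold for every class with a common Lipschitz constant. Take the observer $\hat x^+=(0,y,\hat d)$ with $\hat v=\hat x_2$. Apart from initial and disturbance terms, $\hat v_{k+3}=-\hat e_k$. So Assumption O holds with $\gamma=1$.

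First allow a time-varying gain $d_k=\theta_kv_k$ with $|\theta_k|\le b$, and let $w=0$. Then
$$y_{k+1}=\theta_{k-1}y_{k-2}+u_k.$$
The data available for $u_k$ do not depend on $\theta_{k-1}$. One of the choices $\theta_{k-1}=\pm b$ therefore gives $|y_{k+1}|\ge b|y_{k-2}|$. Any design whose guarantee also covers time-varying gains, such as one based on static multipliers, must thus fail for $b\ge1$.

For time-invariant uncertainty, the same $\kappa$ yields uniform exponential ISS in the following cases.

| Uncertainty with slopes in $[-b,b]$ | Guaranteed range | Results used |
|---|---|---|
| Constant gain | every $b$ | IV.2, V.2 |
| Nonlinearity with known bounds on $\lvert\Delta\rvert$ and $\lvert\Delta''\rvert$ | every $b$ | IV.2, V.2 |
| Arbitrary slope-restricted nonlinearity | $b<7/6$ | IV.1, V.5 |

## VIII. Conclusion

For unconstrained, globally Lipschitz systems with static uncertainty, one number attached to the uncertainty class decides whether exponential robust state feedback and exponential robust i-IOSS always combine into robust output feedback. Its reciprocal is the exact worst-case limit on the coupling gain.

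The necessity result ranges over all nonlinear plants, so an individual plant may tolerate more. The estimators require global optimization. Their horizons and ISS constants grow with covering numbers of the class, and no claim of computational efficiency is made. The boundary case $\gamma\operatorname{rad}(\mathcal D)=1$, the exact radius of the slope-restricted class, and the treatment of hard constraints remain open.
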